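\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,stmaryrd}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathscr{L}}
\newcommand{\KK}{\mathscr{K}}
\newcommand{\FF}{\mathscr{F}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Cmu}{\mathbf{C}^{\alpha}_{\mu}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hol}[1]{\llbracket #1\rrbracket}

\begin{document}

\title{Path-Dependent Bellman Equations with Lipschitz Data:\\
An Elementary Proof of the Theorem of Tang and Zhang}
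\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tang and Zhang characterized the value functional of a path-dependent
stochastic control problem with recursive cost as the unique viscosity
solution of its Bellman equation, with semi-jets taken on H\"older balls of
paths. We give a short proof of this theorem for their notion of solution.
The data are assumed to be Lipschitz and the control set compact, and the
diffusion may degenerate. Uniqueness holds among functionals of linear growth
that are uniformly continuous on bounded sets. The test functionals are
obtained by an exponential mollification of an auxiliary value function. The
proof uses no parabolic regularity theory, no Crandall--Ishii lemma and no
variational principle.
\end{abstract}

\noindent\textbf{Keywords:} path-dependent Bellman equation, viscosity
solution, backward SDE, shaking of coefficients, exponential mollification.

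\section{Introduction}

The identification of the value function of a controlled diffusion with the
unique viscosity solution of its Bellman equation goes back to Lions
\cite{Lions}. When the coefficients depend on the history of the state, the
value is a functional of a path, and Dupire's calculus \cite{Dupire} turns
dynamic programming into a path-dependent equation. The path space is not
locally compact and its norm is not smooth, and several notions of solution
have been designed to cope with this. For first order equations, Lukoyanov
\cite{Luk} tests on compact sets of Lipschitz paths; see Gomoyunov \cite{Gom}
for recent uniqueness theorems. For second order equations, Ekren, Keller,
Touzi \& Zhang \cite{EKTZ} test in the sense of a nonlinear expectation.

Tang \& Zhang \cite{TZ} test on $\alpha$-H\"older balls whose radius tends to
infinity. Their main theorem concerns a cost defined by a backward stochastic
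differential equation (BSDE). It says that the value functional is a viscosity
solution when the data are Lipschitz. It also says that there is no other
bounded, uniformly continuous solution when the data are moreover bounded and
either non-degenerate or smooth. Their uniqueness argument freezes the path on
a time grid and solves a chain of fully nonlinear parabolic equations. It needs
H\"older estimates of second derivatives that are uniform in the grid and, in
the degenerate case, vanishing viscosity and a semi-convexity estimate.

Later proofs deal with other definitions. Zhou \cite{Zhou} treats Lipschitz
data and recursive cost for solutions of Crandall--Lions type. He doubles the
variables, and uses a smooth substitute for the supremum norm, the
Borwein--Preiss variational principle and a path-dependent form of the
Crandall--Ishii lemma. Cosso, Gozzi, Rosestolato \& Russo \cite{CGRR} compare
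directly with the value functional, by cylindrical approximation and the same
variational principle. Their cost is not recursive, and their diffusion
coefficient is a smooth function of finitely many integrals of the path. Zhou,
Touzi \& Zhang \cite{ZTZ} avoid the Crandall--Ishii lemma by defining solutions
on a space of processes.

This paper proves the whole theorem of \cite{TZ}, for the definition given
there, under the Lipschitz assumption alone. Uniqueness is obtained among
functionals of linear growth that are uniformly continuous on bounded sets.
Beyond textbook stochastic calculus and BSDE theory, we quote only the
functional It\^o formula. We use no theorem on partial differential equations,
even in finite dimensions, and degenerate diffusions need no separate
treatment. As in \cite{TZ}, the compactness built into the definition makes a
variational principle unnecessary.

The main step is to bound a sub-solution by a smooth super-solution close to
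the value functional. As in \cite{TZ}, we freeze the path on a grid. We also
allow the controller to perturb the drift and the diffusion by at most
$\delta$. If a path oscillates little between grid points, its true
coefficients are then among the admissible ones. The freezing error therefore
never multiplies a second derivative, and \emph{no bound on second derivatives
uniform in the grid is needed}. Between grid points the new problem has
constant coefficients, and we smooth its value function $w$ by the formula
\begin{equation}\label{eq:softmin}
w^{\eps}:=-\eps\log\big(e^{-w/\eps}*\rho_{\eps}\big),
\end{equation}
where $\rho_\eps$ is a mollifier. The usual argument for the plain convolution
$w*\rho_\eps$ requires a generator that is convex in $z$. Formula
\eqref{eq:softmin} works for every Lipschitz generator (Lemma
\ref{lem:softmin}). An explicit penalty excludes the paths that oscillate too
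much. The bound for super-solutions then follows from the bound for
sub-solutions, applied to constant controls.

Several of these devices are borrowed. The direct comparison with the value
function follows Lions \cite{Lions}. Enlarging the control set before
mollifying is a form of Krylov's shaking of coefficients \cite{Krylov00}. It
was used for controlled BSDEs, under a concavity assumption, by Bouchard \&
Nutz \cite{BN}, and for uniqueness in stochastic Bellman equations by Qiu
\cite{Qiu}. Our penalty is built from a polynomial variant of Zhou's smooth
functional \cite[Section 3]{Zhou}. The exponential change of unknown is the
Hopf--Cole transformation, familiar from quadratic BSDEs \cite{Kob}. What we
add is its use in \eqref{eq:softmin} to dispense with convexity, for which we
know no earlier source, and the combination of these devices. For existence we
keep the idea of \cite{TZ} of starting from a perturbed path and stopping by
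means of the H\"older modulus, but our perturbation is just multiplication by a
scalar.

Section \ref{sec:prelim} fixes the notation and recalls a formula for BSDEs.
Section \ref{sec:control} sets up the control problem and proves the dynamic
programming principle. Section \ref{sec:main} gives the definition of viscosity
solutions and the main results. Existence is proved in Section \ref{sec:exist}
and uniqueness in Section \ref{sec:unique}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Paths and functionals}

Fix $T>0$, $\alpha\in(0,\frac12)$ and $\beta\in(0,1)$. Let $\hat\Lambda_t$ be
the set of c\`adl\`ag paths $\gamma_t:[0,t]\to\R^n$, and $\Lambda_t$ the subset
of continuous paths starting at $0$. Their unions over $t\in[0,T]$ are
$\hat\Lambda$ and $\Lambda$. For $s\ge t$, the \emph{flat extension} of
$\gamma_t$ is $\gamma_{t,s}(r):=\gamma_t(r\wedge t)$, $r\in[0,s]$. The path
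$\gamma_t^x$ is obtained by adding $x\in\R^n$ to the last value of $\gamma_t$.
Put
\[
\|\gamma_t\|_0:=\sup_{r\le t}|\gamma_t(r)|,\qquad
d_p(\gamma_t,\gamma'_{t'}):=|t-t'|^{1/2}+\|\gamma_{t,T}-\gamma'_{t',T}\|_0 .
\]
Continuity and boundedness refer to $d_p$. We denote by $\KK$ the class of
functionals $v:\Lambda\to\R$ that are uniformly continuous on bounded sets and
satisfy $|v(\gamma_t)|\le C(1+\|\gamma_t\|_0)$ for some $C$.

Write $\hol{\gamma}_{\alpha;I}$ for the $\alpha$-H\"older seminorm of a path on
an interval $I$, and
\[
\Cmu:=\{\gamma_t\in\Lambda:\ \hol{\gamma_t}_{\alpha;[0,t]}\le\mu\}.
\]
This set is compact by the Arzel\`a--Ascoli theorem.

For a functional $\psi$ on $\hat\Lambda$, Dupire's derivative
$D_t\psi(\gamma_t)$ is the right derivative of $s\mapsto\psi(\gamma_{t,s})$ at
$s=t$, while $D_x\psi(\gamma_t)$ and $D_{xx}\psi(\gamma_t)$ are the gradient
and the Hessian of $x\mapsto\psi(\gamma_t^x)$ at $x=0$. The class
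$\mathscr C^{1,2}(\Lambda)$ consists of the restrictions to $\Lambda$ of those
$\psi$ for which $\psi,D_t\psi,D_x\psi,D_{xx}\psi$ are continuous on
$\hat\Lambda$. For $\mathbf Q\subset\Lambda$, the norm
$|\psi|_{2,\beta;\mathbf Q}$ is the sum of the supremum norms and the
$\beta$-H\"older seminorms on $\mathbf Q$ of the components of these four
functionals.

The functional It\^o formula \cite{Dupire,CF} states that if
$\psi\in\mathscr C^{1,2}(\Lambda)$, and $X$ equals a fixed path of $\Lambda_t$
on $[0,t]$ and is a continuous semimartingale on $[t,T]$, then on $[t,T]$
\[
d\psi(X_s)=D_t\psi(X_s)\,ds+\langle D_x\psi(X_s),dX(s)\rangle
+\tfrac12\Tr\big(D_{xx}\psi(X_s)\,d\langle X\rangle(s)\big).
\]
Here $X(s)$ is the value at time $s$ and $X_s$ is the path up to $s$. In this
generality the formula is \cite[Theorem 2.1]{CR}, applied with the past before
$t$ held fixed.

\subsection{Linearization of backward equations}

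Let $W$ be a $d$-dimensional Brownian motion and $(\FF_t)$ its augmented
filtration. Let $F(r,y,z)$ be progressively measurable and $L$-Lipschitz in $y$
and in $z$, with $F(\cdot,0,0)$ square integrable. For $\eta\in L^2(\FF_s)$,
the BSDE
\[
dY=-F(r,Y,Z)\,dr+Z\,dW\quad\text{on }[t,s],\qquad Y(s)=\eta,
\]
has a unique square integrable adapted solution \cite{PP}.

\begin{lem}\label{lem:lin}
Let $\bar Y,\bar Z,e$ be square integrable progressive processes with
$d\bar Y=(e-F(r,\bar Y,\bar Z))\,dr+\bar Z\,dW$ on $[t,s]$. Then
\begin{equation}\label{eq:lin}
Y(t)-\bar Y(t)=E\Big[\Gamma(s)\big(\eta-\bar Y(s)\big)
+\int_t^s\Gamma(r)e(r)\,dr\,\Big|\,\FF_t\Big],
\end{equation}
where, for some progressive processes $A,\bar A$ bounded by $L$,
\[
\Gamma(r)=\mathcal E(r)\exp\int_t^rA,\qquad
\mathcal E(r)=\exp\Big(\int_t^r\bar A\,dW-\frac12\int_t^r|\bar A|^2\Big).
\]
\end{lem}

\begin{proof}
Write $F(r,Y,Z)-F(r,\bar Y,\bar Z)=A(Y-\bar Y)+\langle\bar A,Z-\bar Z\rangle$
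and apply It\^o's formula to $\Gamma(Y-\bar Y)$, as in
\cite[Proposition 2.2]{EPQ}.
\end{proof}

We have $\Gamma>0$ and $E[|\Gamma(r)-1|^2\,|\,\FF_t]\le C(r-t)$. In particular
$Y(t)$ is nondecreasing in $\eta$, and
\begin{equation}\label{eq:bsdestab}
|Y(t)-\bar Y(t)|^2\le
CE\Big[|\eta-\bar Y(s)|^2+\int_t^s|e(r)|^2dr\,\Big|\,\FF_t\Big].
\end{equation}

\section{The control problem and the dynamic programming principle}
\label{sec:control}

Let $U$ be a compact metric space and $\mathcal U$ the set of $U$-valued
progressive processes. Let $\mathcal U_t$ consist of those which on $[t,T]$ are
progressive for the filtration of $W(\cdot)-W(t)$. A \emph{step control} takes
finitely many values and is constant in time on each interval $[s_i,s_{i+1})$
of a deterministic finite partition. Step controls are dense in $\mathcal U$
for the $L^2(dr\otimes dP)$ distance \cite[Lemma 3.2.6]{Krylov80}.

The data are $b:\Lambda\times U\to\R^n$,
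$\sigma:\Lambda\times U\to\R^{n\times d}$,
$f:\Lambda\times\R\times\R^d\times U\to\R$ and $g:\Lambda_T\to\R$. Our
assumption is (H1) of \cite{TZ}.

\medskip\noindent
(H1) \emph{The maps $b,\sigma,f,g$ are Lipschitz in each argument with a
constant $L$, the distance between paths being $d_p$.}

\medskip\noindent
After enlarging $L$, it implies the following condition, which is all that is
used in this section and which our auxiliary problem will also satisfy.

\medskip\noindent
(H0) \emph{The data are Borel, the bounds of (H1) hold for paths of equal
length, and $|b|$, $|\sigma|$, $|f(\cdot,0,0,\cdot)|$, $|g|$ are at most
$L(1+\|\cdot\|_0)$.}

\medskip
For $u\in\mathcal U$ and $\xi\in L^2(\FF_t;\Lambda_t)$, let
$(X,Y,Z)=(X,Y,Z)^{\xi,u}$ solve on $[t,T]$
\begin{equation}\label{eq:fbsde}
\begin{aligned}
dX(r)&=b(X_r,u(r))\,dr+\sigma(X_r,u(r))\,dW(r),& X_t&=\xi,\\
dY(r)&=-f(X_r,Y(r),Z(r),u(r))\,dr+Z(r)\,dW(r),\quad& Y(T)&=g(X_T).
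\end{aligned}
\end{equation}
We write $\GG^{\xi,u}_{t,s}[\eta]$ for the value at time $t$ of the solution of
the second equation with the terminal condition $Y(s)=\eta$ instead. The value
functional is
\[
\tilde v(\gamma_t):=\esssup_{u\in\mathcal U}Y^{\gamma_t,u}(t),
\qquad\gamma_t\in\Lambda .
\]

We use two standard estimates. By the Burkholder--Davis--Gundy and Gronwall
inequalities and Kolmogorov's criterion, $X=X^{\gamma_t,u}$ satisfies, for
$q\ge2$ and $0<\alpha'<\frac12$,
\begin{equation}\label{eq:sde}
\begin{aligned}
E\big[\|X_T\|_0^q+\hol{X}_{\alpha';[t,T]}^q\big]
&\le C_{q,\alpha'}(1+\|\gamma_t\|_0)^q,\\
E\|X_s-\gamma_{t,s}\|_0^2&\le C(1+\|\gamma_t\|_0)^2(s-t).
\end{aligned}
\end{equation}
Next, let $Y'$ correspond to an initial path $\xi'$, a control $u'$ and data
$b',\sigma',f',g'$ satisfying (H0), possibly with another control set. Let
$\Delta(r)$ bound, for all $(y,z)$, the difference between $(b,\sigma,f)$ at
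$(X_r,u(r))$ and $(b',\sigma',f')$ at $(X_r,u'(r))$. The same two inequalities
and \eqref{eq:bsdestab} give
\begin{equation}\label{eq:stab}
|Y(t)-Y'(t)|^2\le C\|\xi-\xi'\|_0^2
+CE\Big[|(g-g')(X_T)|^2+\int_t^T\Delta(r)^2dr\,\Big|\,\FF_t\Big].
\end{equation}
The constants in this section depend on the data only through $L$, $T$ and the
dimensions. The next proof follows Peng's method \cite{Peng}, as does that of
\cite{TZ}.

\begin{prop}\label{prop:dpp}
Assume (H0). Then $\tilde v$ is deterministic and belongs to $\KK$. For
$t\le s$, $\gamma_t,\gamma'_s\in\Lambda$, $\xi\in L^2(\FF_t;\Lambda_t)$ and
$u\in\mathcal U$,
\begin{gather}
Y^{\xi,u}(t)\le\tilde v(\xi)\quad\text{a.s.},\label{eq:random}\\
\tilde v(\gamma_t)=\sup_{u\in\mathcal U_t}
\GG^{\gamma_t,u}_{t,s}\big[\tilde v(X_s^{\gamma_t,u})\big],\label{eq:dpp}\\
\begin{aligned}
|\tilde v(\gamma_t)|&\le C(1+\|\gamma_t\|_0),\\
|\tilde v(\gamma_t)-\tilde v(\gamma'_s)|
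&\le C\|\gamma_{t,s}-\gamma'_s\|_0+C(1+\|\gamma_t\|_0)\sqrt{s-t}.
\end{aligned}\label{eq:reg}
\end{gather}
\end{prop}

\begin{proof}
For $u\in\mathcal U_t$ the variable $Y^{\gamma_t,u}(t)$ is deterministic. Let
$V(\gamma_t)$ be its supremum over $\mathcal U_t$. By \eqref{eq:bsdestab},
\eqref{eq:sde} and \eqref{eq:stab}, $V$ has linear growth and is Lipschitz on
each $\Lambda_t$, uniformly in $t$.

Suppose that $(\xi,u)=(\gamma^i_t,u^i)$ on $A_i$, where $(A_i)$ is a countable
$\FF_t$-measurable partition and $u^i\in\mathcal U_t$. By uniqueness in
\eqref{eq:fbsde}, $Y^{\xi,u}(t)=Y^{\gamma^i_t,u^i}(t)\le V(\xi)$ on $A_i$. Such
pairs are dense among all pairs $(\xi,u)$. Indeed, step controls are dense, and
every event of $\FF_r$ is approximated by finite unions of sets $A\cap A'$,
with $A\in\FF_t$ and $A'$ determined by the increments of $W$ on $[t,r]$. So
\eqref{eq:stab} gives $Y^{\xi,u}(t)\le V(\xi)$ in general. Conversely,
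$\Lambda_t$ is separable, so any $\xi$ is a uniform limit of countably valued
variables. Choosing a nearly optimal $u^i$ for each value, we obtain for every
$\eps>0$ a control $u$ with $Y^{\xi,u}(t)\ge V(\xi)-\eps$ a.s. Hence
$V=\tilde v$, and \eqref{eq:random} holds.

Now $Y^{\gamma_t,u}(t)=\GG^{\gamma_t,u}_{t,s}[Y^{X_s,u}(s)]$. By
\eqref{eq:random} at time $s$, this gives ``$\le$'' in \eqref{eq:dpp}.
Replacing $u$ after time $s$ by an $\eps$-optimal control for $X_s$ gives
``$\ge$''. Finally, apply \eqref{eq:bsdestab} to the right side of
\eqref{eq:dpp} with the constant process $\bar Y=\tilde v(\gamma_{t,s})$. By
\eqref{eq:sde},
$|\tilde v(\gamma_t)-\tilde v(\gamma_{t,s})|\le C(1+\|\gamma_t\|_0)\sqrt{s-t}$,
and \eqref{eq:reg} follows.
\end{proof}

\section{The path-dependent Bellman equation}\label{sec:main}

\subsection{Viscosity solutions}

For $u\in U$ define, with all terms evaluated at the same path,
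\[
\LL^u\psi:=D_t\psi+\tfrac12\Tr\big(\sigma\sigma^T(\cdot,u)D_{xx}\psi\big)
+\langle b(\cdot,u),D_x\psi\rangle
+f\big(\cdot,\psi,\sigma^T(\cdot,u)D_x\psi,u\big),
\]
and let $\LL\psi:=\sup_{u\in U}\LL^u\psi$. The Bellman equation is
\begin{equation}\label{eq:hjb}
-\LL v(\gamma_t)=0,\qquad\gamma_t\in\Lambda,\ t<T .
\end{equation}
For $\gamma_t\in\Cmu$ and $0<\kappa\le T-t$, put
\[
\mathbf Q_{\mu,\kappa}(\gamma_t):=\{\gamma'_s\in\Cmu:\ t\le s\le t+\kappa,\
\|\gamma'_s-\gamma_{t,s}\|_0<\kappa\}.
\]
The super-jet $\mathcal J^+_{\mu,\kappa}(\gamma_t,v)$ is the set of all
$\psi\in\mathscr C^{1,2}(\Lambda)$ such that
\[
\psi(\gamma_t)=v(\gamma_t),\qquad
\psi\ge v\ \text{ on }\mathbf Q_{\mu,\kappa}(\gamma_t),\qquad
|\psi|_{2,\beta;\mathbf Q_{\mu,\kappa}(\gamma_t)}\le\kappa^{-1}.
\]
The sub-jet is $\mathcal J^-_{\mu,\kappa}(\gamma_t,v)
:=-\mathcal J^+_{\mu,\kappa}(\gamma_t,-v)$.

\begin{defn}[Tang \& Zhang \cite{TZ}]\label{def:visc}
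A continuous functional $v$ on $\Lambda$ is a \emph{viscosity sub-solution} of
\eqref{eq:hjb} if, for all $M_0>0$ and $\kappa\in(0,T)$,
\[
\limsup_{\mu\to\infty}\ \sup_{\gamma_t}\
\sup_{\psi\in\mathcal J^+_{\mu,\kappa}(\gamma_t,v)}
\big(-\LL\psi(\gamma_t)\big)\le0 .
\]
It is a \emph{viscosity super-solution} if, for all such $M_0$ and $\kappa$,
\[
\liminf_{\mu\to\infty}\ \inf_{\gamma_t}\
\inf_{\psi\in\mathcal J^-_{\mu,\kappa}(\gamma_t,v)}
\big(-\LL\psi(\gamma_t)\big)\ge0 .
\]
Here $\gamma_t$ ranges over the paths in $\Cmu$ with $\|\gamma_t\|_0<M_0$ and
$t\le T-\kappa$, and $\sup\emptyset=-\infty$, $\inf\emptyset=+\infty$. A
\emph{viscosity solution} has both properties.
\end{defn}

\subsection{Main results}

\begin{thm}\label{thm:exist}
Assume (H1). Then $\tilde v$ belongs to $\KK$, equals $g$ on $\Lambda_T$, and
is a viscosity solution of \eqref{eq:hjb}.
\end{thm}

\begin{thm}\label{thm:unique}
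Assume (H1), and let $v\in\KK$.
\begin{enumerate}
\item[(i)] If $v$ is a viscosity sub-solution of \eqref{eq:hjb} and $v\le g$ on
$\Lambda_T$, then $v\le\tilde v$.
\item[(ii)] If $v$ is a viscosity super-solution of \eqref{eq:hjb} and $v\ge g$
on $\Lambda_T$, then $v\ge\tilde v$.
\end{enumerate}
Thus $\tilde v$ is the only viscosity solution in $\KK$ with terminal value
$g$.
\end{thm}

\begin{rem}
Theorem \ref{thm:exist} is \cite[Theorem 4.5]{TZ}. Theorem \ref{thm:unique}
contains both the non-degenerate and the degenerate uniqueness theorem
\cite[Theorems 4.6 and 4.7]{TZ}. Indeed, each of the assumptions (H2) and (H3)
made there includes (H1), and bounded uniformly continuous functionals belong
to $\KK$.
\end{rem}

\section{Existence}\label{sec:exist}

\begin{proof}[Proof of Theorem \ref{thm:exist}]
By Proposition \ref{prop:dpp}, only the viscosity inequalities remain. Fix
$M_0$ and $\kappa$. Let $\mu$ be large, let $\gamma_t$ be as in Definition
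\ref{def:visc}, and let $\psi$ belong to one of the two jets
$\mathcal J^\pm_{\mu,\kappa}(\gamma_t,\tilde v)$. For $u\in\mathcal U_t$ put
\begin{gather*}
\ell:=\mu^{-\beta/2},\qquad\gamma'_t:=(1-\mu^{-1})\gamma_t,\qquad
X:=X^{\gamma'_t,u},\\
\tau:=\inf\{s>t:\hol{X}_{\alpha;[t,s]}>1\}\wedge(t+\ell).
\end{gather*}
All estimates below are uniform in $\mu,\gamma_t,\psi$ and $u$.

The H\"older seminorm of $\gamma'_t$ is at most $\mu-1$. So for
$t\le s\le\tau$ we have $X_s\in\Cmu$ and
$d_p(X_s,\gamma_t)\le\sqrt\ell+\ell^\alpha+M_0/\mu\le C\ell^\alpha$. For large
$\mu$ it follows that
\begin{equation}\label{eq:inside}
X_s\in\mathbf Q_{\mu,\kappa}(\gamma_t),\qquad
|\LL^{u(s)}\psi(X_s)-\LL^{u(s)}\psi(\gamma_t)|\le C\ell^{\alpha\beta},
\qquad t\le s\le\tau .
\end{equation}
Fix $\alpha'\in(\alpha,\frac12)$. On the event $N:=\{\tau<t+\ell\}$ we have
$\hol{X}_{\alpha';[t,T]}>\ell^{\alpha-\alpha'}$. Taking $q$ large in
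\eqref{eq:sde} gives $P(N)\le C\ell^8$, and therefore
\begin{equation}\label{eq:bad}
\big\|(1+\|X_T\|_0)\mathbf 1_N\big\|_{L^2}\le C\ell^2 .
\end{equation}

Apply Lemma \ref{lem:lin} on $[t,t+\ell]$ with $\eta=\tilde v(X_{t+\ell})$ and
the bounded process $\bar Y(s)=\psi(X_{s\wedge\tau})$. By the functional It\^o
formula, $e(s)=\LL^{u(s)}\psi(X_s)$ before $\tau$ and
$e(s)=f(X_s,\bar Y(s),0,u(s))$ after $\tau$. Using \eqref{eq:inside},
\eqref{eq:bad} and $\|\Gamma(s)-1\|_{L^2}\le C\sqrt\ell$, we get
\begin{align*}
\GG^{\gamma'_t,u}_{t,t+\ell}[\tilde v(X_{t+\ell})]-\psi(\gamma'_t)
={}&E\big[\Gamma(t+\ell)\mathbf 1_{N^c}(\tilde v-\psi)(X_{t+\ell})\big]\\
&+E\int_t^{t+\ell}\LL^{u(s)}\psi(\gamma_t)\,ds+O(\ell^{1+\alpha\beta}).
\end{align*}
By \eqref{eq:dpp}, the supremum of the left side over $u$ is
$(\tilde v-\psi)(\gamma'_t)$. This is $O(\mu^{-\beta})=O(\ell^2)$, because
$(\tilde v-\psi)(\gamma_t)=0$ and $\|\gamma'_t-\gamma_t\|_0\le M_0/\mu$.

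If $\psi$ is in the super-jet, the first term on the right is nonpositive, and
we obtain $-\LL\psi(\gamma_t)\le C\ell^{\alpha\beta}$. If $\psi$ is in the
sub-jet, that term is nonnegative, and constant controls give
$-\LL\psi(\gamma_t)\ge-C\ell^{\alpha\beta}$. Since $\ell\to0$ as
$\mu\to\infty$, both inequalities of Definition \ref{def:visc} hold.
\end{proof}

\section{Uniqueness}\label{sec:unique}

Throughout this section (H1) holds.

\subsection{A maximum principle}

Let $I\subset(0,T)$ be an open interval. We call a functional $\psi$ on
$\{\gamma_t\in\hat\Lambda:t\in I\}$ \emph{regular on $I$} if
$\psi,D_t\psi,D_x\psi,D_{xx}\psi$ exist and are Lipschitz on every bounded set
of paths whose lengths lie in a compact subinterval of $I$.

\begin{lem}\label{lem:max}
Let $v\in\KK$ be a viscosity sub-solution, let $\psi$ be regular on $I$, and
let $s<s'$ belong to $I$. Suppose that the set
$\{\gamma_t\in\Lambda:s\le t\le s',\ v(\gamma_t)>\psi(\gamma_t)\}$ is bounded
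and that $\LL\psi\le0$ on it. Then
\[
e^{Ls}\sup_{\Lambda_s}(v-\psi)^+\le e^{Ls'}\sup_{\Lambda_{s'}}(v-\psi)^+ .
\]
\end{lem}

\begin{proof}
Call the right side $c$, and suppose that the inequality fails. Lipschitz paths
are dense in $\Lambda_s$. So for some $\nu>0$ the functional
\[
\Phi(\gamma_t):=e^{Lt}(v-\psi)(\gamma_t)-\nu(s'-t)
\]
exceeds $c+\nu$ at a Lipschitz path of length $s$. For large $\mu$, its maximum
$c_\mu$ over the compact set $\{\gamma_t\in\Cmu:s\le t\le s'\}$ is then larger
than $c+\nu$. Let it be attained at a path $\gamma^\mu$ of length $t_\mu$.
There $v>\psi$, so $\gamma^\mu$ and $c_\mu$ are bounded independently of $\mu$.
At the flat extension of $\gamma^\mu$ to time $s'$ we have $\Phi\le c$. Since
$\Phi$ is uniformly continuous on bounded sets, $s'-t_\mu$ is bounded away from
zero.

Take $\chi\in C_c^\infty(I)$ equal to $1$ near $[s,s']$, and set
\[
\psi_\mu(\gamma_t):=\chi(t)\big(\psi(\gamma_t)+\lambda(t)\big),\qquad
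\lambda(t):=e^{-Lt}\big(c_\mu+\nu(s'-t)\big),
\]
with $\psi_\mu=0$ for $t\notin I$. By the bounds just obtained,
$\psi_\mu\in\mathcal J^+_{\mu,\kappa}(\gamma^\mu,v)$ for some
$\kappa\in(0,s'-t_\mu)$ independent of $\mu$. But at $\gamma^\mu$,
\[
\LL\psi_\mu\le\LL\psi+\lambda'(t_\mu)+L\lambda(t_\mu)\le-\nu e^{-LT}
\]
for all large $\mu$. This contradicts Definition \ref{def:visc}.
\end{proof}

\subsection{Exponential mollification}

Let $(s,s')\subset(0,T)$, and let $w:(s,s')\times\R^n\to\R$ satisfy
\begin{equation}\label{eq:wreg}
|w(t,x)-w(t',x')|\le C|x-x'|+C(1+|x|)|t-t'|^{1/2}.
\end{equation}
For $\eps\in(0,1)$, let $\rho_\eps$ be a smooth probability density supported
in the ball of radius $\eps$ about the origin of $\R^{1+n}$. Formula
\eqref{eq:softmin} defines a smooth function $w^\eps$ on
$(s+\eps,s'-\eps)\times\R^n$. Let $\Omega(t,x)$ be the oscillation of $w$ on
the closed ball of radius $\eps$ about $(t,x)$. The number $w^\eps(t,x)$ lies
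between the minimum and the maximum of $w$ on this ball.

\begin{lem}\label{lem:softmin}
Let $\bar b\in\R^n$ and $\bar\sigma\in\R^{n\times d}$, and let $\bar f(y,z)$ be
$L$-Lipschitz in $y$ and in $z$. Suppose that $w(t,x)\ge Y(t)$ whenever
$s<t<t+\ell<s'$, $x\in\R^n$, and $Y$ solves the BSDE with generator $\bar f$
and terminal condition
\[
Y(t+\ell)=w\big(t+\ell,\,x+\bar b\ell+\bar\sigma(W(t+\ell)-W(t))\big).
\]
Then, on $(s+\eps,s'-\eps)\times\R^n$,
\[
\partial_tw^\eps+\tfrac12\Tr(\bar\sigma\bar\sigma^T\partial_{xx}w^\eps)
+\langle\bar b,\partial_xw^\eps\rangle
+\bar f(w^\eps,\bar\sigma^T\partial_xw^\eps)\le L\Omega+\tfrac12L^2\eps .
\]
\end{lem}

\begin{proof}
Fix $(t_0,x_0)$, and let $y$, $z$, $\Omega_0$ be the values of $w^\eps$,
$\bar\sigma^T\partial_xw^\eps$, $\Omega$ there. Let $(t,x)$ lie in the ball of
radius $\eps$ about $(t_0,x_0)$, so that $|w(t,x)-y|\le\Omega_0$. The constants
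below do not depend on $(t,x)$ or on the small number $\ell$. Put
\[
\bar Y(r):=y+\langle z,W(r)-W(t)\rangle,\qquad
\Xi:=Y(t+\ell)-\bar Y(t+\ell).
\]
By \eqref{eq:wreg}, $\|\Xi-(w(t,x)-y)\|_{L^2}\le C\sqrt\ell$. Apply Lemma
\ref{lem:lin}, in which now $e=\bar f(\bar Y,z)$, and let $Q$ be the
probability with density $\mathcal E:=\mathcal E(t+\ell)$. Since
$|\Gamma(t+\ell)-\mathcal E|\le(\exp(L\ell)-1)\mathcal E$, taking expectations
in \eqref{eq:lin} gives
\[
w(t,x)-y\ge E^Q[\Xi]+\big(\bar f(y,z)-L\Omega_0\big)\ell-C\ell^{3/2}.
\]
By Girsanov's theorem,
$E^Q[\log\mathcal E]=\frac12E^Q\int_t^{t+\ell}|\bar A|^2\le\frac12L^2\ell$.
Hence, by Jensen's inequality,
\[
\log E\big[e^{-\Xi/\eps}\big]=\log E^Q\big[e^{-\Xi/\eps-\log\mathcal E}\big]
\ge-\eps^{-1}E^Q[\Xi]-\tfrac12L^2\ell .
\]
With $c:=\bar f(y,z)-L\Omega_0-\frac12L^2\eps$, the last two displays yield
\[
E\big[e^{-\Xi/\eps}\big]\ge e^{(c\ell-C\ell^{3/2})/\eps}\,e^{-(w(t,x)-y)/\eps}.
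\]
This inequality is linear in $e^{-w/\eps}$, so it can be mollified. Replace
$W(t+\ell)-W(t)$ by $W(\ell)$, which has the same law, and integrate against
$\rho_\eps(t_0-t,x_0-x)\,dt\,dx$. By the definition of $y$, we obtain
\begin{gather}
E\big[e^{-H(\ell)/\eps}\big]\ge e^{(c\ell-C\ell^{3/2})/\eps},\label{eq:H}\\
H(\ell):=w^\eps\big(t_0+\ell,\,x_0+\bar b\ell+\bar\sigma W(\ell)\big)-y
-\langle z,W(\ell)\rangle .\notag
\end{gather}
Both sides of \eqref{eq:H} equal $1$ at $\ell=0$. The variable
$e^{-H(\ell)/\eps}$ is a smooth function of $(\ell,W(\ell))$ whose derivatives
grow at most exponentially, so It\^o's formula gives the derivative of its
expectation. By the choice of $z$, the diffusion coefficient of $H$ vanishes at
$\ell=0$. Comparing the right derivatives at $0$ in \eqref{eq:H}, we find
\[
-\Big(\partial_tw^\eps+\tfrac12\Tr(\bar\sigma\bar\sigma^T\partial_{xx}w^\eps)
+\langle\bar b,\partial_xw^\eps\rangle\Big)(t_0,x_0)\ge c .\qedhere
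\]
\end{proof}

\subsection{A penalty for large oscillations}

For $0\le s<s'\le T$ and $\gamma_t\in\hat\Lambda$, put
\begin{gather*}
\omega:=\sup_{s\le r\le s'}|\gamma_{t,T}(r)-\gamma_{t,T}(s)|,\qquad
\zeta:=\gamma_{t,T}(s')-\gamma_{t,T}(s),\\
\Psi_{s,s'}(\gamma_t):=(\omega^2-|\zeta|^2)^3+|\zeta|^6 .
\end{gather*}
The functionals $\omega$ and $\zeta$ are Lipschitz, and $|\zeta|\le\omega$. For
$t\notin[s,s']$ the derivatives of $\Psi=\Psi_{s,s'}$ vanish. For
$t\in(s,s')$, flat extension does not change $\Psi$, and
\[
\Psi(\gamma_t^x)=\big((\omega_-^2-|\zeta+x|^2)^+\big)^3+|\zeta+x|^6,
\qquad\omega_-:=\sup_{s\le r<t}|\gamma_t(r)-\gamma_t(s)| .
\]
This is a $C^2$ function of $x$. Since $\omega=\omega_-\vee|\zeta|$,
differentiation gives
\[
D_x\Psi=6\omega^2(2|\zeta|^2-\omega^2)\zeta,\qquad
D_{xx}\Psi=6\omega^2(2|\zeta|^2-\omega^2)I_n+24\omega^2\zeta\zeta^T .
\]
Thus $\Psi$ is regular on $(s,s')$, and
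\begin{equation}\label{eq:gauge}
\tfrac14\omega^6\le\Psi\le\omega^6,\qquad D_t\Psi=0,\qquad
|D_x\Psi|\le C\omega^5,\qquad|D_{xx}\Psi|\le C\omega^4 .
\end{equation}
The bounds on $\Psi$ itself hold for all $t$.

Fix $S\in(0,T]$, $\delta\in(0,1)$ and a grid $t_j:=jh$, $0\le j\le m$, with
$h:=S/m$. Let $\omega_j$ be the functional $\omega$ for the interval
$[t_j,t_{j+1}]$. For $t\le S$ define
\begin{align*}
\Pi(\gamma_t)&:=\frac1h\sum_{j=0}^{m-1}
\Big(1+\frac{(t_{j+1}-t)^+}{h}\Big)\Psi_{t_j,t_{j+1}}(\gamma_t),\\
B(\gamma_t)&:=e^{K(T-t)}\big(\delta+\delta\Psi_{0,T}(\gamma_t)
+\Pi(\gamma_t)\big),
\end{align*}
where $K>0$ is chosen in the next lemma. The functional $B$ is Lipschitz on
bounded sets and regular on each $(t_k,t_{k+1})$. On $\Lambda$ it satisfies
\begin{equation}\label{eq:Blower}
B(\gamma_t)\ge\delta+\frac\delta4\|\gamma_t\|_0^6+\frac1{4h}\max_j\omega_j^6 .
\end{equation}

\begin{lem}\label{lem:penalty}
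There are constants $K$ and $C_R$, $R>0$, independent of $\delta$ and $h$, with
the following property. If $\phi$ is regular on $I\subset(t_k,t_{k+1})$, then
\[
\LL(\phi+B)\le\LL\phi-\delta+C_Rh
\]
at every $\gamma_t\in\Lambda$ with $t\in I$ and $\|\gamma_t\|_0\le R$.
\end{lem}

\begin{proof}
By (H0),
\[
\LL(\phi+B)-\LL\phi\le D_tB+LB+C(1+\|\gamma_t\|_0)|D_xB|
+C(1+\|\gamma_t\|_0)^2|D_{xx}B| .
\]
In $\Pi$ only the term $j=k$ has nonzero derivatives, and $\omega_k\le2R$. By
\eqref{eq:gauge}, the right side is at most $e^{K(T-t)}$ times
\[
\delta(C_1+L-K)(1+\Psi_{0,T})+(L-K)\Pi
+\Big(C'_R\frac{\omega_k^4}{h}-\frac{\omega_k^6}{4h^2}\Big),
\]
where $C_1$ does not depend on $R$. Take $K:=C_1+L+1$. The first term is then
at most $-\delta$, and the second is nonpositive. The third equals
$h(C'_Rq^2-q^3/4)$ with $q=\omega_k^2/h\ge0$, and this cubic is bounded above
for $q\ge0$.
\end{proof}

\subsection{Sub-solutions}

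We prove Theorem \ref{thm:unique}(i) for an arbitrary horizon, because this
form also yields part (ii).

\begin{prop}\label{prop:sub}
Let $S\in(0,T]$ and let $G:\Lambda_S\to\R$ be Lipschitz. Let $v^G$ be the value
functional for $b,\sigma,f$ with horizon $S$ and terminal cost $G$. If
$v\in\KK$ is a viscosity sub-solution of \eqref{eq:hjb} and $v\le G$ on
$\Lambda_S$, then $v(\gamma_t)\le v^G(\gamma_t)$ for all $\gamma_t\in\Lambda$
with $t\le S$.
\end{prop}

\begin{proof}
Enlarge $L$ so that it also serves for $G$. All paths below have length at most
$S$, and constants denoted by $C$ do not depend on $\delta$, $h$ or $\eps$.

\medskip
\emph{Step 1: the auxiliary problem.} Let $t_k$ be the last grid point not
exceeding $t$. Let $\PP\gamma_t\in\Lambda_{t_k}$ be the polygonal path that
interpolates $\gamma_t$ at $t_0,\dots,t_k$. Then
\begin{equation}\label{eq:P}
d_p(\gamma_t,\PP\gamma_t)\le\sqrt h+2\max_j\omega_j(\gamma_t).
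\end{equation}
Consider the control set of all
$(u,\theta_1,\theta_2)\in U\times\R^n\times\R^{n\times d}$ with
$|\theta_1|,|\theta_2|\le\delta$, and the data
\begin{equation}\label{eq:aux}
b(\PP\gamma_t,u)+\theta_1,\qquad\sigma(\PP\gamma_t,u)+\theta_2,\qquad
f(\PP\gamma_t,y,z,u),\qquad G(\PP\gamma_S).
\end{equation}
On each $\Lambda_t$ the map $\PP$ is linear and does not increase the norm. So
these data satisfy (H0) with a constant independent of $\delta$ and $h$, and
Proposition \ref{prop:dpp} applies to their value functional $V$.

Let $\gamma_t$ be a Lipschitz path and $X=X^{\gamma_t,u}$ a trajectory of the
original system. Then $\omega_j(X_r)\le h^\alpha\hol{X}_{\alpha;[0,S]}$. Hence
\eqref{eq:stab}, \eqref{eq:P} and \eqref{eq:sde} give
\begin{equation}\label{eq:close}
|V(\gamma_t)-v^G(\gamma_t)|\le C\delta+C(\gamma_t)h^\alpha .
\end{equation}

\emph{Step 2: smoothing.} For $t\in(t_k,t_{k+1})$, the form of \eqref{eq:aux}
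shows that
\[
V(\gamma_t)=w_{\mathbf x}(t,\gamma_t(t)),\qquad
\mathbf x:=(\gamma_t(t_1),\dots,\gamma_t(t_k)),
\]
for some functions $w_{\mathbf x}$ on $(t_k,t_{k+1})\times\R^n$. Apply
\eqref{eq:reg} to polygonal paths and their flat extensions. It shows that
$w_{\mathbf x}(t,x)$ is Lipschitz in $(\mathbf x,x)$, that \eqref{eq:wreg}
holds, and that the oscillation of $w_{\mathbf x}$ satisfies
$\Omega(t,\gamma_t(t))\le C(1+\|\gamma_t\|_0)\sqrt\eps$. Define
\[
\phi^\eps(\gamma_t):=w^\eps_{\mathbf x}(t,\gamma_t(t)),\qquad
\gamma_t\in\hat\Lambda,\quad t\in I_k^\eps:=(t_k+\eps,t_{k+1}-\eps).
\]
Its Dupire derivatives are the partial derivatives of $w^\eps_{\mathbf x}$ in
$(t,x)$. These are locally Lipschitz in $(t,\mathbf x,x)$, because in
\eqref{eq:softmin} the derivatives fall on $\rho_\eps$. So $\phi^\eps$ is
regular on $I_k^\eps$, and on $\Lambda$
\begin{equation}\label{eq:phiV}
|\phi^\eps(\gamma_t)-V(\gamma_t)|\le C(1+\|\gamma_t\|_0)\sqrt\eps .
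\end{equation}

For fixed $\mathbf x$ and a constant control $(u,\theta_1,\theta_2)$, the first
three entries of \eqref{eq:aux} depend neither on $t\in(t_k,t_{k+1})$ nor on
$\gamma_t(t)$. By \eqref{eq:dpp} for $V$, Lemma \ref{lem:softmin} applies to
$w_{\mathbf x}$ with these entries as $\bar b,\bar\sigma,\bar f$. Now let
$\gamma_t\in\Lambda$, with $t\in I_k^\eps$, satisfy
\begin{equation}\label{eq:good}
L\,d_p(\gamma_t,\PP\gamma_t)\le\delta/2 .
\end{equation}
For each $u\in U$ we can then choose $\theta_1,\theta_2$ so that
$\bar b=b(\gamma_t,u)$ and $\bar\sigma=\sigma(\gamma_t,u)$ exactly. Moreover
$|\bar f-f(\gamma_t,\cdot,\cdot,u)|\le\delta/2$. Therefore \eqref{eq:good}
implies
\begin{equation}\label{eq:super}
\LL\phi^\eps(\gamma_t)\le\delta/2+C(1+\|\gamma_t\|_0)\sqrt\eps .
\end{equation}

\emph{Step 3: localization.} Choose $C_0$, independent of $\delta,h,\eps$, such
that $|v-V|$ and $|v-\phi^\eps|$ are at most $C_0(1+\|\cdot\|_0)$. Outside
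the set
\[
\mathbf D:=\{\gamma_t\in\Lambda:\ t\le S,\
B(\gamma_t)\le C_0(1+\|\gamma_t\|_0)\}
\]
we have $v\le V+B$ and $v\le\phi^\eps+B$. By \eqref{eq:Blower}, on $\mathbf D$
we have $\|\gamma_t\|_0\le R$ for some $R=R(\delta)$ independent of $h$, and
then $\max_j\omega_j^6\le4C_0(1+R)h$. In view of \eqref{eq:P}, for all $h$
small enough, depending on $\delta$, condition \eqref{eq:good} holds on all of
$\mathbf D$ and $C_Rh\le\delta/4$. Fix such an $h$. By \eqref{eq:super} and
Lemma \ref{lem:penalty}, for all small $\eps$,
\[
\LL(\phi^\eps+B)(\gamma_t)\le0,\qquad\gamma_t\in\mathbf D,\ t\in I_k^\eps .
\]

\emph{Step 4: comparison.} Apply Lemma \ref{lem:max} to $\psi=\phi^\eps+B$, and
let $\eps\to0$, using \eqref{eq:phiV} on the bounded set $\mathbf D$. We find
that
\[
\Theta(t):=e^{Lt}\sup_{\Lambda_t}(v-V-B)^+
\]
is nondecreasing on each $(t_k,t_{k+1})$. The functional $v-V-B$ is uniformly
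continuous on bounded sets. Flat extension of the paths in $\mathbf D$ thus
gives $\Theta(t)\le\Theta(t')+o(1)$, uniformly as $t'-t\downarrow0$. Hence
$\Theta$ is nondecreasing on $[0,S]$. On $\mathbf D\cap\Lambda_S$, condition
\eqref{eq:good} gives $v\le G\le G\circ\PP+\delta\le V+B$. So $\Theta(S)=0$,
and $v\le V+B$ everywhere.

Finally, let $\gamma_t$ be a Lipschitz path. Then $\omega_j(\gamma_t)=O(h)$, so
$\Pi(\gamma_t)=O(h^4)$. Letting $h\to0$ and then $\delta\to0$, and using
\eqref{eq:close}, we get $v(\gamma_t)\le v^G(\gamma_t)$. Lipschitz paths are
dense and both sides are continuous, so this holds for all paths.
\end{proof}

\subsection{Proof of Theorem \ref{thm:unique}}

Part (i) is Proposition \ref{prop:sub} with $S=T$ and $G=g$.

For part (ii), let $v\in\KK$ be a super-solution with $v\ge g$ on $\Lambda_T$,
and let $a\in U$. Consider the problem with the one-point control set $\{a\}$,
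coefficients $b,\sigma$ and generator $-f(\gamma_t,-y,-z,a)$. Its operator is
$\psi\mapsto-\LL^a(-\psi)$. Since $\LL^a\le\LL$, Definition \ref{def:visc}
shows that $-v$ is a sub-solution of its Bellman equation. Its BSDE is obtained
from ours by changing the sign of $(Y,Z)$. So Proposition \ref{prop:sub} gives,
for $t<S$ and Lipschitz $G$,
\begin{equation}\label{eq:const}
v\ge G\ \text{ on }\Lambda_S\quad\Longrightarrow\quad
v(\gamma_t)\ge\GG^{\gamma_t,a}_{t,S}\big[G(X_S^{\gamma_t,a})\big]
\quad\text{for all }\gamma_t\in\Lambda_t .
\end{equation}

Fix $\gamma_t$ with $t<T$, and a step control $u$ with partition
$t=s_0<\dots<s_l=T$. Define $g_l:=g$ and
\[
g_i(\xi):=\sup_{a\in U}\GG^{\xi,a}_{s_i,s_{i+1}}
\big[g_{i+1}(X^{\xi,a}_{s_{i+1}})\big],\qquad\xi\in\Lambda_{s_i}.
\]
Each $g_i$ is Lipschitz by \eqref{eq:stab}. By \eqref{eq:const} and backward
induction, $v\ge g_i$ on $\Lambda_{s_i}$.

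Write $(X,Y)=(X,Y)^{\gamma_t,u}$. We claim that $Y(s_i)\le g_i(X_{s_i})$, which
is clear for $i=l$. If it holds for $i+1$, then on each of the finitely many
events $\{u(s_i)=a\}\in\FF_{s_i}$ we have, with $\xi=X_{s_i}$,
\[
Y(s_i)\le\GG^{\xi,a}_{s_i,s_{i+1}}\big[g_{i+1}(X^{\xi,a}_{s_{i+1}})\big]
\le g_i(\xi).
\]
The second inequality follows from \eqref{eq:random} for the control set
$\{a\}$, the horizon $s_{i+1}$ and the terminal cost $g_{i+1}$. This proves the
claim, and so $Y^{\gamma_t,u}(t)\le g_0(\gamma_t)\le v(\gamma_t)$. By the
density of step controls and \eqref{eq:stab},
$\tilde v(\gamma_t)\le v(\gamma_t)$. \qed

\end{document}
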